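# Keeping Private Distance Sketches Up to Date

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a data collector publishes a private sketch of each user's bit vector so that others can estimate distances, as proposed by Kenthapadi, Korolova, Mironov and Mishra. Suppose also that the vectors keep changing. We ask how accurate the estimates can remain over $T$ single-bit updates to an initially empty database, if the whole history of each attribute of each user must be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$ and $\delta\le 1/(100T)$. For $d$ attributes and squared distances up to $h\le\min(d,T)$, the optimal error of independently computed sketches, linear or not, is $\Theta(\min\{h,(hT/\epsilon^2)^{1/3}\})$. For fixed $\epsilon$ and $h=T$ this is $T^{2/3}$. In the same regime, two users who exchange messages can achieve $T^{1/2}$, and a trusted curator can achieve $T^{2/5}$ for all pairs among $n$ users. These two upper bounds require $\delta>0$ and hide factors polylogarithmic in $nT/\delta$. Up to such factors the first is optimal, and the second is optimal once $n\ge T^{2/5}$.

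## 1 Introduction

Kenthapadi et al. [18] showed how to give third parties access to distances between users while protecting each attribute. Every user vector is multiplied by a public random matrix, and noise is added to the result. For fixed privacy parameters, a squared distance of about $h$ can then be recovered with error $O(\sqrt h)$. This is essentially optimal, even for two users who interact [19], and even for a trusted curator when there are many users [8].

User profiles do not stay fixed, however. Kenthapadi et al. point out that refreshing their sketches consumes more privacy budget, and they leave changing data to future work. We ask how large this cost must be.

The obvious method is to publish a new sketch periodically. It looks wasteful, because $T$ updates can change only a few attributes many times. For a single count, error about $T^{1/3}$ is achievable and necessary [16], while periodic sketching gives only $T^{2/3}$ for distances. To our knowledge, the optimal error was not known for sketches or for a curator who releases all distances.

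**Contributions:** We determine the optimal error in three models. Let $n\ge2$ be the number of users, and assume $1\le h\le\min(d,T)$, $\epsilon\le1$ and $\delta\le1/(100T)$. The rates for squared distances truncated at $h$ are as follows.

| Model | Optimal error | Theorems |
|---|---|---|
| Independent sketches | $\rho_{\rm sk}=\min\{h,\ (hT/\epsilon^2)^{1/3}\}$ | 1, 2 |
| Trusted curator | $\rho_{\rm cur}=\min\{h,\ (hT/\epsilon^2)^{1/4},\ (\sqrt n\,T/\epsilon^2)^{1/3},\ (T^2/\epsilon^3)^{1/5}\}$ | 3, 4 |
| Two interacting users | $\rho_{\rm int}=\min\{h,\ \sqrt T/\epsilon\}$ | 5 |

The first rate is tight up to an absolute constant and is attained with $\delta=0$. The other two are attained for $\delta>0$, up to factors polylogarithmic in $nT/\delta$.

Thus a form of periodic sketching is optimal among all sketches. The reason is that privacy also hides *which* attributes change often. A curator does polynomially better by privately learning one fixed Gram matrix that describes the whole stream.

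## 2 Preliminaries

We describe the data, the utility measure and the privacy requirement, and then state the tools we use.

### 2.1 User representation

A *history* is a sequence of matrices $X(0),\dots,X(T)\in\{0,1\}^{n\times d}$ with $X(0)=0$, in which consecutive matrices differ in at most one entry. Row $a$ of $X(t)$ is the vector $x_a(t)$ of user $a$. The history is fixed in advance and revealed one step at a time. We write
$$H_{ab}(t)=\|x_a(t)-x_b(t)\|_2^2 .$$

A *curator* may base its output at time $t$ on all the data seen so far. In a *sketching mechanism*, the messages published for user $a$ depend only on that user's row so far, the time, public coins, and coins private to that user. Estimates are computed from the messages and the public coins. The projection and randomized response methods of [18] have this form. In an *interactive protocol*, a user's messages may also depend on earlier messages.

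### 2.2 Utility measure

Fix an integer $h$, and let $[v]_h$ be the point of $[0,h]$ nearest to $v$. A mechanism has *error* $\alpha$ if its estimates satisfy
$$\mathrm E\big(\hat H_{ab}(t)-[H_{ab}(t)]_h\big)^2\le\alpha^2$$
for every history, pair and time. Taking $h=\min(d,T)$ removes the truncation. The constant estimate $0$ has error $h$.

### 2.3 Privacy definition

**Definition 1.** *Two histories are neighbors if there is an entry $(a,i)$ outside of which they agree at all times. A mechanism is $(\epsilon,\delta)$-differentially private if its entire public output $\mathcal A$, including messages and public coins, satisfies*
$$\Pr[\mathcal A(X)\in D]\le e^\epsilon\Pr[\mathcal A(X')\in D]+\delta$$
*for all neighbors $X,X'$ and all events $D$.*

As in [18], the protected unit is one attribute of one user. **Throughout, we assume $n\ge2$, $1\le h\le\min(d,T)$, $0<\epsilon\le1$ and $0\le\delta\le1/(100T)$.** When $\delta>0$ we put $\Lambda=\ln(nT/\delta)$, and $\tilde O$ hides powers of $\Lambda$.

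### 2.4 Tools

**Fact 1** (Gaussian mechanism [4]). *Let $w$ vector queries of $\ell_2$-sensitivity at most $\Delta$ be chosen adaptively. Adding independent Gaussian noise of a suitable standard deviation $O(\Delta\sqrt{w\ln(1/\delta)}/\epsilon)$ to every coordinate is $(\epsilon,\delta)$-differentially private.*

**Fact 2** (Sparse vector technique [11, §3.6]). *There is an $(\epsilon,\delta)$-differentially private algorithm that compares up to $Q$ adaptively chosen queries of sensitivity $1$ with a threshold, and halts after answering "above" $c\le Q$ times. With probability $1-\beta$, every answer it gives is correct up to an additive $O(\sqrt{c\ln(1/\delta)}\,\ln(Q/\beta)/\epsilon)$.*

Let $L=1+\lfloor\log_2T\rfloor$. A *dyadic interval* is an interval $((j-1)2^l,j2^l]\subseteq(0,T]$. There are fewer than $2T$ of them. Every step lies in at most $L$ of them, and every $(0,t]$ is a disjoint union of at most $L$ of them. We use the binary tree mechanism [7, 10], analyzed as in [16].

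**Lemma 1.** *Let $\delta>0$ and $v(t)=\sum_i v_i(t)$, where the Boolean vector $v_i(t)$ depends only on column $i$ up to time $t$. Suppose that each $v_i$ starts at zero and always undergoes at most $F$ coordinate changes in total. Then $v(t)$ can be published at every step with $(\epsilon,\delta)$-privacy against any change to one column. The errors are centered Gaussians of variance $O(F\Lambda^3/\epsilon^2)$, independent across coordinates.*

*Proof.* The list of increments of $v_i$ over all dyadic intervals has at most $FL$ nonzero entries, each $\pm1$. The corresponding list for $v$ therefore has sensitivity at most $2\sqrt{FL}$. Perturb it using Fact 1, and add up at most $L$ noisy increments to estimate $v(t)$. □

## 3 Construction and Limits of Updatable Sketches

We first give a sketching mechanism and its guarantees. We then prove that no sketching mechanism does better.

### 3.1 Algorithms for refreshing sketches and recovering distances

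We use a sparse projection with Laplace noise, as in Stausholm [22], and refresh it $w$ times. Dividing the attributes among the $w$ rounds lets each round use the full privacy budget.

Let $\rho=(hT/\epsilon^2)^{1/3}$. If $\rho>h$, we publish nothing and estimate $0$. Otherwise put $B=\lceil\rho\rceil$, $w=\lfloor T/B\rfloor\ge1$ and $k=\lceil h^2/\rho^2\rceil$.

---
**Algorithm 1** ROTATINGPROJECTION

1. For each attribute $i$, publicly draw an independent uniform round $r_i\in[w]$, bucket $b_i\in[k]$ and sign $s_i\in\{\pm1\}$.
2. At time $rB$, publish for each user $a$ the vector $Z_{a,r}\in\mathbb R^k$ with entries
$$Z_{a,r}(j)=\sum_{i:\ r_i=r,\ b_i=j}s_i\,x_{a,i}(rB)+\mathrm{Lap}(1/\epsilon).$$

---
**Algorithm 2** RECOVERDISTANCE

1. Given $a,b,t$, let $r=\lfloor t/B\rfloor$. If $r=0$, output $0$.
2. Otherwise output $\big[\,w\,(\|Z_{a,r}-Z_{b,r}\|_2^2-4k/\epsilon^2)\,\big]_h$.

---

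### 3.2 Formal privacy and utility guarantees

**Theorem 1.** *Algorithms 1 and 2 form an $(\epsilon,0)$-differentially private sketching mechanism with error $O(\rho_{\rm sk})$.*

*Proof.* The history of one entry affects one published number, by at most $1$. This gives privacy.

For utility, let $H=H_{ab}(rB)$ and write $Z_{a,r}-Z_{b,r}=v+\nu$, where $\nu$ is the noise. The coordinates of $\nu$ are independent and symmetric, with second moment $4/\epsilon^2$ and fourth moment $72/\epsilon^4$. Expanding in the random signs shows that $\|v\|^2$ has mean $H/w$ and variance at most $H/w+2H^2/(w^2k)$.

The terms $\|v\|^2$, $2\langle v,\nu\rangle$ and $\|\nu\|^2$ are uncorrelated. So before clipping, the estimate has mean $H$ and variance at most
$$\frac{2H^2}k+\frac{17wH}{\epsilon^2}+\frac{56kw^2}{\epsilon^4}\le\rho^2\Big(\frac{2H^2}{h^2}+\frac{17H}h+112\Big),$$
where we used $w/\epsilon^2\le\rho^2/h$ and $k\le2h^2/\rho^2$.

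For $H\le2h$ this is $O(\rho^2)$, and clipping does not increase the error. For $H>2h$, Chebyshev's inequality shows that the clipped estimate differs from $h$ with probability $O(\rho^2/h^2)$, so the mean squared error is again $O(\rho^2)$. Finally, the distance changes by less than $B\le2\rho$ between times $rB$ and $t$. □

### 3.3 A matching lower bound

**Theorem 2.** *Every $(\epsilon,\delta)$-differentially private sketching mechanism has error $\Omega(\rho_{\rm sk})$.*

In the hard instance, one user has $B$ blocks of $q$ attributes. In each block, one attribute at a hidden position is rewritten in each of $w$ rounds. A second user has a random vector that either agrees or disagrees with all the rewritten attributes in one round. The first user's sketch must spread its information over $w$ rounds, and hiding the positions costs another factor of $q$.

We first prove a lemma that captures both losses. Let $U_j=(J_j,\sigma_j)$, for $j\in[B]$, be independent and uniform on $[q]\times\{\pm1\}^w$. For each round $r$, define $Y^r\in\{\pm1\}^{B\times q}$ by setting $Y^r_{j,J_j}=\sigma_{j,r}$ and filling the other entries with fresh uniform signs. Then $Y^r$ is uniformly distributed.

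**Lemma 2.** *Let $S$ be a randomized function of $U$ that is $(2\epsilon,4\delta)$-differentially private with respect to changing one $U_j$. Then the mutual informations, in nats, satisfy*
$$\sum_{r=1}^wI(S;Y^r)\le\frac{49B\epsilon^2}q+16Bw\delta .$$

*Proof.* The rows $Y^r_j$ are independent, and the rows before $j$ can be generated from $U_{-j}$, which is independent of $Y^r_j$. The chain rule and data processing give
$$I(S;Y^r)=\sum_jI(Y_j^r;S,Y^r_{<j})\le\sum_jI(Y^r_j;S\mid U_{-j}).\tag{1}$$

Fix $j$ and a value of $U_{-j}$. Let $\mu$ be the resulting law of $S$, and let $\lambda_{i,\sigma}$ be the density with respect to $\mu$ of the law of $S$ given $U_j=(i,\sigma)$. For any family $f_{i,\sigma}$, write $\hat f_{i,r}=\mathrm E_\sigma[\sigma_rf_{i,\sigma}]$.

Given $Y^r_j=y$, the value $(i,\sigma)$ has probability $(1+y_i\sigma_r)/(q2^w)$. Hence $S$ has conditional density $1+q^{-1}\sum_iy_i\hat\lambda_{i,r}$. We bound relative entropy by $\chi^2$-divergence and average over the uniform $y$. The cross terms vanish, so for this value of $U_{-j}$,
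$$I(Y_j^r;S)\le\frac1{q^2}\sum_{i=1}^q\int\hat\lambda_{i,r}^2\,d\mu.\tag{2}$$

Averaging the privacy inequality shows that it also holds between $\lambda_{i,\sigma}\mu$ and $\mu$, in both directions. Write $\lambda=1+g+\kappa$, where $1+g$ is $\lambda$ clipped to $[e^{-2\epsilon},e^{2\epsilon}]$. Then $|g|\le e^{2\epsilon}-1\le7\epsilon$. Applying privacy to the events $\{\lambda>e^{2\epsilon}\}$ and $\{\lambda<e^{-2\epsilon}\}$ gives $\int|\kappa_{i,\sigma}|\,d\mu\le8\delta$.

Since the densities average to $1$, we have $|\hat\lambda_{i,r}|\le\mathrm E_\sigma\lambda_{i,\sigma}\le q$. From $\hat\lambda^2=\hat\lambda\hat g+\hat\lambda\hat\kappa$ and $\hat\lambda\hat g\le(\hat\lambda^2+\hat g^2)/2$ we obtain
$$\hat\lambda^2_{i,r}\le\hat g_{i,r}^2+2q|\hat\kappa_{i,r}| .$$
The functions $\sigma\mapsto\sigma_r$ are orthonormal, so Bessel's inequality gives $\sum_r\hat g_{i,r}^2\le49\epsilon^2$ pointwise. Therefore
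$$\sum_r\int\hat\lambda_{i,r}^2\,d\mu\le49\epsilon^2+16qw\delta .$$
Substituting into (2) and then (1) proves the lemma. □

*Proof of Theorem 2.* Let the mechanism have error $\alpha$, and put $B=\lfloor\rho_{\rm sk}/40\rfloor$. By Lemma 4 (Appendix) we may assume $B\ge1$. Put
$$q=\lfloor h/(2B)\rfloor\ge h/(4B),\qquad w=\lfloor T/(2B)\rfloor\ge T/(4B).$$
We use $Bq$ attributes and two users, and identify the sign $+1$ with the bit $1$ and the sign $-1$ with the bit $0$.

The first $Bq\le T/2$ steps load a vector $y$ into user 2. Then come $w$ rounds of $B$ steps. Step $j$ of round $r$ sets attribute $(j,J_j)$ of user 1 to $\sigma_{j,r}$. Nothing else changes. All distances are at most $Bq\le h$, so truncation plays no role.

Let $S$ consist of the public coins and all messages of user 1. We can change $U_j$ by erasing the history of one entry and then inserting the history of another. Both are moves between neighbors, and $(1+e^\epsilon)\delta\le4\delta$, so Lemma 2 applies. It gives a round $r$ with
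$$I(S;Y^r)\le\frac{784B^3\epsilon^2}{hT}+16B\delta\le\frac1{32}.$$

Consider the two experiments $y=Y^r$ and $y=-Y^r$. By Pinsker's inequality, in each of them the law of $(S,y)$ is within total variation $1/8$ of the law in which $y$ is uniform and independent of $S$. So the two laws are within $1/4$ of each other.

Let $x$ be the vector of user 1 at the end of round $r$, and let $H$ and $\hat H$ be the true and estimated distance at that time. Writing $|\cdot|$ for Hamming weight, we have $H-|y|=|x|-2\langle x,y\rangle$. This equals $-|x|$ in the first experiment and $+|x|$ in the second. Also $|x|\le B$ and $\mathrm E|x|=B/2$.

Let $\psi$ be $(\hat H-|y|)/B$ clipped to $[-1,1]$. By accuracy, its expectations in the two experiments differ by at least $1-2\alpha/B$. But $\psi$ can be generated from $(S,y)$ alone, because the other users' messages depend only on $y$, the public coins and independent coins. So the expectations differ by at most $1/2$, and $\alpha\ge B/4$. □

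The proof does not use privacy for user 2, and it allows the estimate to be computed after the stream ends.

## 4 Alternative Approaches

Theorem 2 relies on each user being processed separately. We now consider two ways to drop this restriction: a trusted curator, and interaction between two users.

### 4.1 Direct release by a curator

Although the distances move, they are all linear measurements of one fixed matrix of small trace. For each user $a$ and dyadic interval $I=(s,t]$, let $\Delta_{a,I}=x_a(t)-x_a(s)$. Let $\Gamma$ be the Gram matrix of these $N<2nT$ vectors. Their entries lie in $\{0,\pm1\}$, and each change of an entry falls in at most $L$ intervals. Hence
$$\Gamma\succeq0,\qquad\operatorname{tr}\Gamma\le LT .$$

Given $a\ne b$ and $t$, partition $(0,t]$ into at most $L$ dyadic intervals. Let $z=z_{a,b,t}\in\mathbb R^N$ be $+1$ at $(a,I)$ and $-1$ at $(b,I)$ for these intervals $I$, and $0$ elsewhere. Then
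$$H_{ab}(t)=z^\top\Gamma z,\qquad\|z\|^2\le2L .$$

Algorithm 3 keeps a public hypothesis $e^\Theta$ for $\Gamma$ and spends privacy mainly when the hypothesis is wrong. The matrix $\Gamma$ depends on the future, but it appears only in the analysis. For a sufficiently large absolute constant $C$, set
$$\tau=C\Lambda^{3/2}(hT/\epsilon^2)^{1/4},\qquad\eta=\frac\tau{2h},\qquad K=1+LT\ln(NLT),\qquad c=\Big\lfloor\frac{8LKh}{\tau^2}\Big\rfloor+1 .$$

---
**Algorithm 3** TRACKDISTANCES$(h)$

1. If $\tau>h$, always output $0$. Otherwise set $\Theta=-(\ln N)\,\mathrm{Id}$, and start the algorithm of Fact 2 with threshold $2\tau$ and cutoff $c$. If it halts, output $0$ from then on.
2. At each time $t$ and for each pair $a<b$, let $z=z_{a,b,t}$ and repeat:
   - Compute $G=z^\top e^\Theta z$.
   - If the query $[H_{ab}(t)]_h-[G]_h$ is answered "above", add $\eta zz^\top/(2L)$ to $\Theta$.
   - Otherwise, if the query $[G]_h-[H_{ab}(t)]_h$ is answered "above", subtract $\eta zz^\top/(2L)$ from $\Theta$.
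   - Otherwise output $[G]_h$ and move to the next pair.

---

For large $h$ we combine this with direct noise addition. Rarely updated attributes have low sensitivity, and frequently updated attributes are few.

---
**Algorithm 4** SPLITATTRIBUTES$(M)$, for real $0<M\le T$

1. Call a column *light* while it has received at most $M$ updates over all users, and *heavy* afterwards. Write $X(t)=X^{\rm li}(t)+X^{\rm he}(t)$ according to the status of each column at time $t$.
2. Use Lemma 1 with parameters $(\epsilon/2,\delta/2)$ to publish all inner products $\langle x^{\rm li}_a(t),x^{\rm li}_b(t)\rangle$, $a\le b$. Derive the distances in $X^{\rm li}$ from them.
3. Run Algorithm 3 on $X^{\rm he}$ with parameters $(\epsilon/2,\delta/2)$ and truncation level $\min(T,\lfloor T/M\rfloor)$.
4. Add the two distance estimates and clip the sum to $[0,h]$.

---

**Theorem 3.** *For $\delta>0$ there is an $(\epsilon,\delta)$-differentially private curator with error $O(\Lambda^2\rho_{\rm cur})$. With probability at least $1-1/T^2$, all its estimates are simultaneously within this bound. Its privacy holds even against a change to the history of an entire column.*

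We first analyze Algorithm 3, allowing several entries to change in one step.

**Lemma 3.** *Let $\delta>0$, and consider sequences of Boolean matrices over $T$ steps that start at zero and undergo at most $T$ entry changes in total. Algorithm 3 is $(\epsilon,\delta)$-private against changes to one column. With probability at least $1-1/(2T^2)$, every output is within $3\tau$ of $[H_{ab}(t)]_h$.*

*Proof.* A column contributes $0$ or $1$ to any distance, so every query has sensitivity $1$. The outputs are functions of the answers, and privacy follows from Fact 2.

For accuracy we may assume $\tau\le h$. Then $\tau^2\le Kh$, so $c=O(\Lambda^3hT/\tau^2)$. At most $2(n^2T+c)$ queries are asked. By Fact 2, with the stated probability every answer is correct up to
$$O(\Lambda^{3/2}\sqrt c/\epsilon)=O\big(\Lambda^3\sqrt{hT}/(\tau\epsilon)\big)\le\tau,$$
provided $C$ is large. On this event, every query answered "above" has value at least $\tau$, and every estimate accepted in step 2 has error at most $3\tau$. It remains to show that there are fewer than $c$ corrections.

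**Range of the potential.** Let $\Psi(\Theta)=\operatorname{tr}e^\Theta-\operatorname{tr}(\Gamma\Theta)$. Initially $\Psi\le1+LT\ln N$. Let $\theta_j$ be the eigenvalues of $\Theta$, and let $\gamma_j\in[0,LT]$ be the diagonal entries of $\Gamma$ in the corresponding basis. Since $e^\theta-\gamma\theta\ge\gamma-\gamma\ln\gamma$,
$$\Psi(\Theta)=\sum_j(e^{\theta_j}-\gamma_j\theta_j)\ge-LT\ln(LT).$$
So $\Psi$ can decrease by at most $K$ in total.

**Progress per correction.** Let $A=zz^\top/(2L)$ and $H=H_{ab}(t)$. Since $0\preceq A\preceq\mathrm{Id}$, we have $e^{sA}\preceq\mathrm{Id}+(s+s^2)A$ for $|s|\le1$. The Golden–Thompson inequality $\operatorname{tr}e^{\Theta+sA}\le\operatorname{tr}(e^\Theta e^{sA})$ now gives
$$\Psi(\Theta+sA)-\Psi(\Theta)\le\frac{s(G-H)+s^2G}{2L}.\tag{3}$$

If $s=\eta$, then $[H]_h-[G]_h\ge\tau$, so $G\le h$ and $H-G\ge\tau$. If $s=-\eta$, then $H\le\min(G,h)-\tau$. Because $\tau\le h$, this implies $G-H\ge\tau\max(1,G/h)$. In both cases the right side of (3) is at most
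$$\max(1,G/h)\cdot\frac{-\eta\tau+\eta^2h}{2L}\le-\frac{\tau^2}{8Lh}.$$
There are therefore at most $8LKh/\tau^2<c$ corrections. □

*Proof of Theorem 3.* The estimate $0$ and Lemma 3 give the first two terms of $\rho_{\rm cur}$. For the other two we analyze Algorithm 4.

The status of a column depends only on its own history. Changing one column of $X$ thus changes only that column of $X^{\rm li}$ and $X^{\rm he}$, and privacy follows by composition. At each time the two parts occupy disjoint columns, so their squared distances add up to $H_{ab}(t)$.

A column of $X^{\rm li}$ undergoes at most $M$ entry changes while light, and at most $M$ more when it is cleared. At most $\min(n,M)$ users ever have a $1$ in it. So its contributions to the inner products undergo at most $F=2M\min(n,M)$ changes. By Lemma 1 and a union bound, with probability $1-1/(2T^2)$ all light distances have error $O(\Lambda^2\sqrt F/\epsilon)$.

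When a column becomes heavy, its weight is at most the number of updates it has received. Hence $X^{\rm he}$ undergoes at most $T$ entry changes. It has at most $\min(T,\lfloor T/M\rfloor)$ nonzero columns, so its distances are never truncated. By Lemma 3, the total error is
$$O(\Lambda^2)\left(\frac{\sqrt{M\min(n,M)}}{\epsilon}+\Big(\frac{T^2}{M\epsilon^2}\Big)^{1/4}\right).$$
The choice $M=(\epsilon T/n)^{2/3}$ gives the third term of $\rho_{\rm cur}$, and $M=(\epsilon T)^{2/5}$ gives the fourth.

We select the best of the four options from the public parameters. The failure event adds at most $h^2/T^2\le1$ to the mean squared error. □

### 4.2 Optimality of direct release

**Theorem 4.** *Every $(\epsilon,\delta)$-differentially private curator has error $\Omega(\rho_{\rm cur})$.*

The proof combines reconstruction with fingerprinting, following Bun, Ullman and Vadhan [6]. Static users act as queries, which are loaded once and reused in every round.

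*Proof.* **Parameters.** Write $\rho=\rho_{\rm cur}$ and $u=\max(1,\epsilon^2\rho^3/T)$. The definition of $\rho$, together with $h\le T$, gives
$$u\rho\le h,\qquad u^2\le n,\qquad u^3\rho\le T .$$
Let $m$ be the largest power of two not exceeding $\max(1,u^2/2)$. Then $u^2/4\le m\le u^2$ and $m+1\le n$. Put $g=\lfloor\rho/(4u)\rfloor$ and $w=\lceil25\epsilon^2g^2\rceil$.

If $g=0$, then either $\rho<4$, or $T<4\epsilon^2\rho^2\le4T^{4/5}$. In both cases $\rho=O(1)$, and Lemma 4 applies. Otherwise $g\sqrt m\ge\rho/16$, $mg\le h$, and
$$mg(m+w)\le2m^2g+25\epsilon^2mg^3\le\frac T2+\frac{25T}{64}\le T.\tag{4}$$
Suppose for contradiction that the error is $\alpha\le g\sqrt m/12$.

**The history.** Use attributes $(j,l)\in[m]\times[g]$, and again identify bits with signs. Let $W$ be an $m\times m$ Hadamard matrix. In the first $m^2g$ steps, set attribute $(j,l)$ of user $b\in[m]$ to $W_{bj}$.

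For each round $r\in[w]$ and group $j$, draw $p_{r,j}$ independently and uniformly from $[-1,1]$. Then draw independent signs $\xi_{r,j,l}$ with mean $p_{r,j}$. In round $r$, set attribute $(j,l)$ of user $m+1$ to $\xi_{r,j,l}$, at a step reserved for that attribute. By (4), this fits into $T$ steps.

**Accuracy forces correlation.** Let $\bar\xi_{r,j}=g^{-1}\sum_l\xi_{r,j,l}$. At the end of round $r$, the distances from user $m+1$ to the first $m$ users form the vector $\frac g2(m\mathbf 1-W\bar\xi_r)$. Apply the inverse of this affine map to the estimated distances, and clip each coordinate to $[-1,1]$. Call the result $f_r$.

Since $W^\top W=m\,\mathrm{Id}$, we have $\mathrm E\|f_r-\bar\xi_r\|^2\le4\alpha^2/g^2$. So the average over $j$ of $\mathrm E|f_{r,j}-\bar\xi_{r,j}|$ is at most $2\alpha/(g\sqrt m)\le1/6$. Define
$$Z_{j,l}=\sum_rf_{r,j}(\xi_{r,j,l}-p_{r,j}).$$
Summing Lemma 5 (Appendix) over $r$ and $j$ gives
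$$\sum_{j,l}\mathrm EZ_{j,l}\ge mw/3.\tag{5}$$

**Privacy limits correlation.** Fix $(j,l)$ and write $Z=Z_{j,l}$. Define $Z'$ in the same way, but compute $f$ from the neighboring history in which attribute $(j,l)$ of user $m+1$ stays at zero. Given $p$, this output is independent of the signs $\xi_{r,j,l}$. Hence $\mathrm EZ'=0$ and $\mathrm EZ'^2\le w$, so $\mathrm EZ'_+=\mathrm EZ'_-\le\sqrt w/2$.

Both variables are bounded by $2w$ in absolute value. Integrating the privacy inequality over their level sets gives
$$\mathrm EZ_+\le e^\epsilon\,\mathrm EZ'_++2w\delta,\qquad\mathrm EZ_-\ge e^{-\epsilon}\,\mathrm EZ'_--2w\delta .$$
Therefore $\mathrm EZ\le\sqrt w\sinh\epsilon+4w\delta\le1.2\,\epsilon\sqrt w+4w\delta$. Since $g\epsilon\le\sqrt w/5$ and $g\delta\le1/100$, the sum over all $mg$ attributes is at most $0.28\,mw$. This contradicts (5). □

### 4.3 Interaction between two users

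**Theorem 5.** *Let $n=2$. Every $(\epsilon,\delta)$-differentially private interactive protocol has error $\Omega(\rho_{\rm int})$. For $\delta>0$, some such protocol has error $\tilde O(\rho_{\rm int})$.*

For the upper bound, each attribute is handled by the user who has changed it more often, using a noisy copy of the other user's value.

*Proof.* **Upper bound.** Put $B=\lceil\sqrt T/\epsilon\rceil$. If $B>h$, output $0$. Otherwise place a checkpoint every $B$ steps, so that there are $w\le\epsilon\sqrt T$ checkpoints. Reusing the latest estimate, initially $0$, between checkpoints adds error at most $B$.

Call the two vectors $x$ and $y$. For $0\le l<L$, let $x^{(l)}$ be the restriction of $x$ to the attributes whose number of changes so far lies in $[2^l,2^{l+1})$. Define $y^{(l)}$ likewise. These vectors have weight at most $T/2^l$. Viewed only at checkpoints, each of their coordinates changes at most $\min(2^{l+1},w)$ times.

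Each user spends half of the budget, split evenly over the $L$ levels, on publishing noisy copies $\tilde x^{(l)}$ or $\tilde y^{(l)}$ by Lemma 1. The noise has variance $\tilde O(\min(2^l,w)/\epsilon^2)$ per coordinate. At each checkpoint the two users compute, respectively,
$$|x|-2\sum_{l\ge l'}\langle x^{(l)},\tilde y^{(l')}\rangle\qquad\text{and}\qquad|y|-2\sum_{l<l'}\langle\tilde x^{(l)},y^{(l')}\rangle .$$
Without noise, these numbers sum to $\|x-y\|^2$. Each inner product pairs a vector of weight at most $T/2^{\max(l,l')}$ with independent noise of variance $\tilde O(2^{\min(l,l')}/\epsilon^2)$. The total error is therefore $\tilde O(\sqrt T/\epsilon)$.

To bound sensitivity, each user first clips the entries received to a fixed magnitude $\tilde O(\sqrt w/\epsilon)$. At most $LT^2$ of these entries are ever multiplied by a nonzero bit, so with probability $1-1/T^2$ clipping has no effect. The two numbers now have sensitivity $\tilde O(\sqrt w/\epsilon)$, whatever the other user sends. By Fact 1, the remaining budget suffices to publish them at all checkpoints with noise $\tilde O(w/\epsilon^2)=\tilde O(\sqrt T/\epsilon)$. The estimate is their sum, clipped to $[0,h]$.

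**Lower bound.** Put $B=\lfloor\rho_{\rm int}/100\rfloor$, and assume $B\ge1$ by Lemma 4. In each of $w=\lfloor T/(2B)\rfloor$ rounds, the users overwrite the same $B$ attributes with independent uniform sign vectors $\sigma^r$ and $\zeta^r$, at reserved steps. Let $\Pi$ be the transcript, including public coins.

Apply Lemma 2 with $q=1$ to each user, conditioning on the other user's history. The histories are independent, so removing the conditioning cannot increase the mutual information. Some round $r$ thus satisfies
$$I(\sigma^r;\Pi)+I(\zeta^r;\Pi)\le\frac{392B^2\epsilon^2}T+32B\delta\le\frac1{16}.$$

Independent inputs remain independent given a protocol transcript. So the law of $\Pi$ given $(\sigma^r,\zeta^r)=(s,s')$ has density $a_sb_{s'}$ with respect to the unconditional law, where $a_s$ and $b_{s'}$ are the densities given each condition alone. Moreover
$$(1-a_sb_{s'})_+\le(1-a_s)_++(1-b_{s'})_+ .$$
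Average over uniform $s$, with $s'=s$ or with $s'=-s$, and apply Pinsker's inequality. Both resulting transcript laws are within total variation
$$\sqrt{I(\sigma^r;\Pi)/2}+\sqrt{I(\zeta^r;\Pi)/2}\le1/4$$
of the unconditional law, and so within $1/2$ of each other. The distance after round $r$ is $0$ in one case and $B$ in the other. Comparing the expectations of $\hat H/B$ clipped to $[0,1]$ shows that the error is at least $B/4$. □

### 4.4 Comparison between the approaches

We ignore logarithmic factors here. For $h\le\sqrt T/\epsilon$, sketches improve on the constant estimate by at most a constant factor. A curator starts to improve on it at $h=(T/\epsilon^2)^{1/3}$.

For fixed $\epsilon$ and $n\ge T^{2/5}$, the curator's error then grows as $(hT)^{1/4}$ until $h=T^{3/5}$, and stays at $T^{2/5}$ afterwards. The error of sketches keeps growing, and reaches $T^{2/3}$ at $h=T$.

One could also repeat the direct noise addition method of [18] every $B$ steps. This has error $B+\sqrt{nT/B}/\epsilon$, which is $(nT/\epsilon^2)^{1/3}$ for the best $B$. Theorem 3 reduces the dependence on $n$ from $n^{1/3}$ to at most $n^{1/6}$.

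## 5 Discussion

### 5.1 Applications

Distances and inner products determine each other once an all-zero user is added. With $h=\min(d,T)$, Theorems 3 and 4 therefore also give the optimal error, up to polylogarithmic factors, for continually releasing $XX^\top$. Its entries are co-occurrence counts, or common-neighbor counts in a changing bipartite graph. The curator uses polynomially many arithmetic operations and exponentials of matrices of order less than $2nT$.

### 5.2 Limitations

**Utility.** The parameter $T$ counts the updates of all users together, including those that load the database. Algorithm 1 keeps its guarantee even if every user changes an attribute at every step, but Theorem 3 does not cover that setting. With very many active users, sketches may therefore outperform our curator.

**Privacy.** We treat histories that are fixed in advance. Our lower bounds also rely on protecting the entire history of an attribute. They do not apply when only a single update is protected.

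## 6 Related Work

Kenthapadi et al. [18] introduced the static problem, and Stausholm [22] obtained pure privacy with sparse projections. McGregor et al. [19] proved lower bounds for static two-party Hamming distance and related privacy to information cost. Lemma 2 follows this information-theoretic approach. Its use of orthogonality is familiar from local privacy [9], and the new ingredient is the hidden set of frequently changing attributes.

Continual release originates with Dwork et al. [10] and Chan et al. [7]. Jain et al. [17] proved polynomial lower bounds by embedding a batch problem into successive rounds, as we do. The closest result to ours is the tight $T^{1/3}$ bound of Jain et al. [16] for counting distinct elements under item-level privacy. It corresponds to the case of constant $n$ in Theorems 3 and 4, and their treatment of items by number of changes underlies Algorithm 4 and Theorem 5. Later work studies other dynamic graph statistics [21], improved factorizations [3] and multiplicative error [1]. Pagh and Sejer [20] maintain private sketches for join sizes, with a single update as the protected unit.

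Algorithm 3 follows the private multiplicative weights template of Hardt and Rothblum [14] and Gupta et al. [13]. Its learner is the matrix exponentiated gradient method, which Tsuda et al. [23] used to learn a kernel from distances. Related matrix learners appear in [15], and in connection with privacy in [2]. Our contribution is to apply the learner to the Gram matrix of dyadic increments. Theorem 4 combines the composition idea of [6], Hadamard reconstruction [12] and the fingerprinting lemma of [5].

## 7 Conclusion and Future Work

We determined the cost of keeping distances up to date while protecting attribute histories, up to constants for sketches and up to polylogarithmic factors in the other two models. Periodic projection is optimal when users are processed separately, while interaction and a trusted curator each give polynomial improvements.

Three cases remain open: a curator with $\delta=0$, a curator facing $T$ updates *per user*, and interactive protocols for many users.

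## A Appendix

**Lemma 4.** *Under the standing assumptions, every $(\epsilon,\delta)$-differentially private mechanism has error greater than $1/10$.*

*Proof.* Compare the empty history with the one in which a single entry is set to $1$. Some distance is $0$ in the first and $1$ in the second. If the error is at most $1/10$, then the event $\hat H\ge1/2$ has probability at most $0.04$ in the first and at least $0.96$ in the second. But $0.96>0.04e+0.01$, which contradicts privacy. □

**Lemma 5** (Fingerprinting lemma, cf. [5]). *Let $p$ be uniform on $[-1,1]$. Given $p$, let $\xi_1,\dots,\xi_g$ be independent signs with mean $p$, and let $\bar\xi$ be their average. Every randomized function $f\in[-1,1]$ of $\xi$ satisfies*
$$\mathrm E\Big[f\sum_l(\xi_l-p)\Big]\ge\frac23-2\,\mathrm E|f-\bar\xi| .$$

*Proof.* Let $\varphi(p)=\mathrm E[f\mid p]$, which is a polynomial in $p$. Differentiating the probabilities $\prod_l(1+p\xi_l)/2$ gives
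$$(1-p^2)\varphi'(p)=\mathrm E\Big[f\sum_l(\xi_l-p)\ \Big|\ p\Big].$$
Integrating by parts, the expectation of the left side is $2\,\mathrm E[p\varphi(p)]=2\,\mathrm E[pf]$. This is at least $2\,\mathrm E[p\bar\xi]-2\,\mathrm E|f-\bar\xi|$, and $\mathrm E[p\bar\xi]=\mathrm Ep^2=1/3$. □
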